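\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}
\newcommand{\fM}{f^{\mathrm{M}}}
\newcommand{\fA}{f^{\mathrm{A}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm{d}}
\newcommand{\one}{\boldsymbol{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Global Stability and Exact Load Thresholds\\ for Non-Monotone Dynamical Transportation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

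\begin{document}
\maketitle

\begin{abstract}
Lovisari, Como, Rantzer and Savla proved that a monotone transportation network with turning matrix $R$, inflow $\lambda$ and capacities $C$ has a globally asymptotically stable free-flow equilibrium if $(I-R^T)^{-1}\lambda<C$. We extend this theorem to non-monotone networks of arbitrary topology. At each junction $v$, a fraction $\theta_v<1$ of the policy may be First In First Out (FIFO), or any other admissible rule.

First, we show that global stability holds if $I-\Theta-R^T$ has a nonnegative inverse and $(I-\Theta-R^T)^{-1}\lambda<C$, where $\Theta$ is the diagonal matrix of these fractions. Congestion then clears within an explicit time, also under time-varying inflows. For small $\Theta$, global stability persists for congested equilibria and periodic solutions with a rooted dual graph.

Then, we prove that the capacity condition is sharp on every acyclic network, up to the choice of cell parameters and the addition of arbitrarily thin side streets. In particular, consider the mixture of FIFO and non-FIFO rules with parameter $\theta$, on acyclic networks with at most $D$ diverges along any path. The supremum of the loads that guarantee global stability is exactly $(1-\theta)^D$, although no congested steady state exists at loads below $1-\theta$.
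\end{abstract}

\section{Introduction}

A road network whose demand is below capacity should return to free-flow once an incident has been cleared. In network versions of the Cell Transmission Model \cite{Daganzo}, whether it does depends on the rule used at diverges. Under a non-FIFO rule, a jammed branch does not delay vehicles bound for the other branches, and the dynamics is monotone. Under the FIFO rule, it stops all of them. Multi-lane junctions lie in between \cite{CAK}, and any positive amount of such blocking destroys monotonicity.

For monotone networks, Lovisari, Como, Rantzer and Savla \cite[Theorem 2]{LCRS} proved that the free-flow equilibrium is globally asymptotically stable whenever its flows are strictly below capacity. They also gave a criterion for congested equilibria and periodic solutions in terms of a dual graph \cite[Proposition 2]{LCRS}. See \cite{Como} for a unified account, \cite{KP} for a discrete-time non-FIFO model, and \cite{SC} for local results with several commodities. The paper \cite{LCRS} further introduces a mixture of the two rules, with FIFO fraction $\theta$. It remarks without proof that global stability survives for small $\theta$ if every diverge leads only to off-ramps, and it proposes the extension to non-monotone dynamics as a research direction.

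Most later work on non-monotone networks concerns the pure FIFO rule. Coogan and Arcak proved uniqueness and local stability of the equilibrium on acyclic networks \cite{CA15}, and global stability on polytrees \cite{CA16}. Jafarpour and Coogan \cite{JC} estimated regions of attraction on general topologies. Senge \cite[Section 10.40.1]{Senge} reports an acyclic FIFO network with one diverge that need not return to free-flow, and Lyapunov certificates for some networks with parallel paths. For partial FIFO rules, the closest work is by Coogan, Arcak and Kurzhanskiy \cite{CAK}. They prove mixed monotonicity, so that global convergence of a given instance can be tested by integrating a system of twice the dimension. We know of no earlier explicit capacity condition for global stability of partial FIFO networks of general topology.

This paper makes three contributions. Theorem~\ref{thm:main} gives such a condition for a class of policies containing all monotone policies and all mixtures with $\theta<1$. For monotone policies it reduces to \cite[Theorem 2]{LCRS}, and it proves the remark on small $\theta$ with no restriction on the topology. Theorem~\ref{thm:rooted} extends the dual graph criterion to small non-monotone fractions. Theorem~\ref{thm:sharp} is a converse to Theorem~\ref{thm:main} on acyclic networks, and yields the exact threshold $(1-\theta)^D$. Thus, for every $\theta>0$, no positive load is safe on all topologies, whereas for $\theta=0$ every load below one is.

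Our Lyapunov function is a one-sided version of the $\ell_1$ distance used in \cite{CLS,LCRS}, and invariant free-flow boxes were used in \cite{CA15,JC}. The converse is based on a self-sustained oscillation. Oscillations in congested diverge-merge networks were studied by Jin \cite{Jin}. Amplification of bursts over many stages is familiar from proofs that FIFO packet networks are unstable at low load \cite{BGL,Andrews}, which concern a different model.

Section~\ref{sec:model} presents the model, Section~\ref{sec:stability} the stability results, and Section~\ref{sec:sharp} their sharpness. Section~\ref{sec:conclusions} concludes. The longer proofs are in Appendix~\ref{app}.

\subsection{Notation}

Inequalities between vectors are entrywise, $\one$ is the all-one vector, $\|\cdot\|$ is the $\ell_1$ norm, and $x^+=\max\{x,0\}$. Graphs $(\V,\E)$ are finite directed multigraphs without self-loops. Link $i$ has tail $\sigma_i$ and head $\tau_i$. The sets of links leaving and entering a node $v$ are $\E_v^+$ and $\E_v^-$. Sums without a specified range run over $\E$. A solution is globally asymptotically stable if it is Lyapunov stable and its distance from every other solution tends to zero.

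\section{Dynamical transportation networks}
\label{sec:model}

We work in the framework of \cite{LCRS}. Links are called cells, and a special node $w$ stands for the outside world. The on-ramps are $\R=\E_w^+$ and the off-ramps are $\R^o=\E_w^-$. Paths and cycles never pass through $w$. A \emph{diverge} is a node $v\neq w$ with $|\E_v^+|\ge2$.

Cell $i$ has a density $\rho_i$ and a Lipschitz, strictly increasing demand function $d_i$ with $d_i(0)=0$. If $i\notin\R$, it also has a Lipschitz, non-increasing supply function $s_i\geq 0$, which vanishes at the jam density $B_i<\infty$. On on-ramps, $s_i\equiv B_i=+\infty$. The state space is $\S=\{\rho:0\le\rho\le B\}$, and the capacity of cell $i$ is $C_i=\sup_x\min\{d_i(x),s_i(x)\}$. The standard choice is
\begin{equation}\label{eq:standard}
d_i(x)=v_ix\,,\qquad s_i(x)=\min\{S_i,w_i(B_i-x)\}\,.
\end{equation}

The turning matrix $R$ is nonnegative, and $R_{ij}>0$ only if $i$ and $j$ are consecutive, that is, $\tau_i=\sigma_j\ne w$. Its rows sum to one, except those of the off-ramps, which vanish. Every cell is joined to an off-ramp by a path along positive entries of $R$. Hence $I-R$ has a nonnegative inverse.

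A \emph{policy} is a family of flows $f_{ij}(\rho,t)$, continuous and locally Lipschitz in $\rho$, with the following properties. First,
\begin{equation}\label{eq:admissible}
0\le f_{ij}\le R_{ij}d_i(\rho_i)\,,\qquad \sum_kf_{kj}\le s_j(\rho_j)\,.
\end{equation}
Second, if $\sum_kR_{kj}d_k(\rho_k)\le s_j(\rho_j)$ for all $j\in\E_v^+$, then $f_{ij}=R_{ij}d_i(\rho_i)$ for all $i\in\E_v^-$. In this case $v$ is said to be in \emph{free-flow}. The dynamics is
\begin{equation}\label{eq:dyn}
\dot\rho_i=\fin_i-\fout_i\,,\qquad
\fin_i=\lambda_i(t)+\sum_kf_{ki}\,,\qquad
\fout_i=\begin{cases}d_i(\rho_i),&i\in\R^o,\\ \sum_jf_{ij},&i\notin\R^o.\end{cases}
\end{equation}
The inflow $\lambda(t)\ge0$ is bounded, piecewise continuous and supported on $\R$. Solutions are unique, exist for all $t\ge0$, and stay in $\S$.

For constant $\lambda$, let $f^*=(I-R^T)^{-1}\lambda$. The \emph{load} is $\max_if_i^*/C_i$. If it is less than one, then $\rho_i^*=d_i^{-1}(f_i^*)$ defines the free-flow equilibrium.

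As in \cite{LCRS}, a policy is \emph{monotone} if, for all $j\ne i$, the sum $\sum_kf_{ki}$ is non-decreasing in $\rho_j$ and the sum $\sum_kf_{ik}$ is non-increasing in $\rho_j$. We study the following larger class.

\begin{definition}
A policy is \emph{partially monotone} with parameters $\theta_v\in[0,1)$ if
\begin{equation}\label{eq:partial}
f_{ij}=(1-\theta_v)\fM_{ij}+\theta_v\fA_{ij}\,,\qquad i\in\E_v^-,\ j\in\E_v^+,\ v\neq w,
\end{equation}
where $\fM$ is a monotone policy and $\fA$ is an arbitrary policy. We put $\theta_w=0$, write $\theta_i=\theta_{\tau_i}$ for a cell $i$, and let $\Theta=\mathrm{diag}(\theta_i)_{i\in\E}$.
\end{definition}

The policy $\fA$ may depend on time and on the state of the whole network.

\begin{example}\label{ex:mixture}
Let
$$
\kappa_j=\min\Big\{1,\frac{s_j(\rho_j)}{\sum_kR_{kj}d_k(\rho_k)}\Big\}\,,\qquad \kappa^{\mathrm F}_v=\min_{j\in\E_v^+}\kappa_j\,,
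$$
with $\kappa_j=1$ if the denominator vanishes. The non-FIFO policy $\kappa_jR_{ij}d_i$ is monotone, while the FIFO policy $\kappa_v^{\mathrm F}R_{ij}d_i$ in general is not \cite[Section 3]{LCRS}. The \emph{mixture policy} of \cite[Example 4]{LCRS},
\begin{equation}\label{eq:mixture}
f_{ij}=\big((1-\theta_v)\kappa_j+\theta_v\kappa_v^{\mathrm F}\big)R_{ij}d_i(\rho_i)\,,
\end{equation}
is partially monotone. At a node that is not a diverge the two rules agree, so one may take $\theta_v=0$. Whenever we use \eqref{eq:mixture}, we assume as in \cite{CA15} that $R_{ij}>0$ for all consecutive cells. This makes the flows locally Lipschitz.
\end{example}

\begin{example}
Any policy with $(1-\theta_v)\fM_{ij}\le f_{ij}\le\fM_{ij}$ is partially monotone, since solving \eqref{eq:partial} gives $0\le\fA\le\fM$. This covers the model with shared and exclusive lanes of \cite[Example 4]{CAK}, with $\theta_v$ the largest shared fraction at the diverge $v$, provided that it is less than one.
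\end{example}

\section{Stability analysis}
\label{sec:stability}

Partially monotone networks need not preserve the order between solutions, nor contract their distance. What remains is a comparison with free-flow states, one junction at a time. For $\I\subseteq\E$ and $v\ne w$, denote the net flow into $\I$ across $v$ by
$$
N_v(f)=\sum_{j\in\I\cap\E_v^+}\sum_kf_{kj}-\sum_{i\in\I\cap\E_v^-}\sum_kf_{ik}\,.
$$

\begin{lemma}\label{lem:junction}
Let the policy be partially monotone, let $v$ be in free-flow at $\bar\rho\in\S$, and put $\bar f_i=d_i(\bar\rho_i)$. For $\rho\in\S$ and $\I=\{i:\rho_i>\bar\rho_i\}$,
$$
N_v(f(\rho,t))\le\sum_{j\in\I\cap\E_v^+}(R^T\bar f)_j-(1-\theta_v)\sum_{i\in\I\cap\E_v^-}\bar f_i\,.
$$
\end{lemma}

\begin{proof}
Keep $\I$ fixed. By monotonicity, $N_v(\fM)$ is non-decreasing in $\rho_l$ for $l\notin\I$. Conservation of mass at $v$ gives
$$
N_v(\fM)=\sum_{i\in\E_v^-\setminus\I}\sum_k\fM_{ik}-\sum_{j\in\E_v^+\setminus\I}\sum_k\fM_{kj}\,,
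$$
so it is also non-increasing in $\rho_l$ for $l\in\I$. Therefore
$$
N_v(\fM(\rho,t))\le N_v(\fM(\bar\rho,t))=\sum_{j\in\I\cap\E_v^+}(R^T\bar f)_j-\sum_{i\in\I\cap\E_v^-}\bar f_i\,.
$$
In $N_v(\fA)$, flows between two cells of $\I$ cancel. For $k\notin\I$, \eqref{eq:admissible} gives $\fA_{kj}\le R_{kj}\bar f_k$. Hence $N_v(\fA(\rho,t))\le\sum_{j\in\I\cap\E_v^+}(R^T\bar f)_j$. The claim follows by taking the convex combination \eqref{eq:partial}.
\end{proof}

\begin{theorem}\label{thm:main}
Let \eqref{eq:dyn} have a partially monotone policy, and let $\lambda(t)\le\bar\lambda$ for all $t$. Assume that $I-\Theta-R^T$ has a nonnegative inverse and that
\begin{equation}\label{eq:condition}
f^\Theta:=(I-\Theta-R^T)^{-1}\bar\lambda<C\,.
\end{equation}
Choose $\delta>0$ such that $\bar f:=(I-\Theta-R^T)^{-1}(\bar\lambda+\delta\one)<C$, and put $\bar\rho_i=d_i^{-1}(\bar f_i)$. Then:
\begin{enumerate}
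\item[(i)] every solution satisfies $\rho(t)\le\bar\rho$, with all nodes in free-flow, for
$$t\ \ge\ \frac1\delta\sum_i(\rho_i(0)-\bar\rho_i)^+;$$
\item[(ii)] the distance between any two solutions tends to zero, exponentially fast if the slope of each $d_i$ is bounded away from zero on $[0,\bar\rho_i]$;
\item[(iii)] if $\lambda$ is constant, then $\rho^*$ is globally asymptotically stable; if $\lambda$ is $T$-periodic, then there is a globally asymptotically stable $T$-periodic solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\bar f_j<C_j$, we have $s_j(\bar\rho_j)>\bar f_j\ge(R^T\bar f)_j$. Demands increase and supplies do not, so every node is in free-flow on the box $\B=\{\rho:0\le\rho\le\bar\rho\}$.

The function $V=\sum_i(\rho_i-\bar\rho_i)^+$ is absolutely continuous along a solution. Let $\I=\{i:\rho_i(t)>\bar\rho_i\}$. For almost every $t$, Lemma~\ref{lem:junction} gives
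\begin{align*}
\dot V=\sum_{i\in\I}\dot\rho_i
&=\sum_{i\in\I}\lambda_i(t)+\sum_{v\ne w}N_v(f)-\sum_{i\in\I\cap\R^o}d_i(\rho_i)\\
&\le\sum_{i\in\I}\big(\bar\lambda_i+(R^T\bar f)_i-(1-\theta_i)\bar f_i\big)=-\delta|\I|\,.
\end{align*}
As $\I\ne\emptyset$ whenever $V>0$, this proves (i) and the invariance of $\B$.

In $\B$ the dynamics is $\dot\rho=\lambda(t)+(R^T-I)d(\rho)$. Let $\omega=(I-R)^{-1}\one\ge\one$. For two solutions $\rho,\rho'$ in $\B$, put $\Delta_i=|d_i(\rho_i)-d_i(\rho_i')|$. Almost everywhere,
\begin{equation}\label{eq:weighted}
\frac{\de}{\de t}\sum_i\omega_i|\rho_i-\rho_i'|\le\sum_i\omega_i\Big(\sum_kR_{ki}\Delta_k-\Delta_i\Big)=-\sum_i\Delta_i\,.
\end{equation}
By compactness of $\B$, the last sum is bounded away from zero whenever $\|\rho-\rho'\|$ is. Under the slope condition it is at least a constant times $\|\rho-\rho'\|$. This proves (ii).

The box $\B'$ obtained with $\delta/2$ in place of $\delta$ is also invariant, and $\B$ is a neighborhood of $\B'$ in $\S$. If $\lambda$ is constant, then $f^*\le f^\Theta$, so $\rho^*\in\B'$. If $\lambda$ is periodic, Brouwer's theorem applied to the period map gives a periodic solution in $\B'$. In both cases stability follows from \eqref{eq:weighted}, and global attractivity from (ii).
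\end{proof}

For $\Theta=0$ and constant inflow, (iii) is \cite[Theorem 2]{LCRS}. By continuity, whenever $f^*<C$ the hypotheses hold for all sufficiently small $\Theta$, on any topology. The next result makes this quantitative. The \emph{depth} of an acyclic network is the largest number of cells on a path whose head is a diverge.

\begin{corollary}\label{cor:load}
Let $\lambda$ be constant, and let the policy be partially monotone with $\theta_v\le\theta<1$ at diverges and $\theta_v=0$ elsewhere. Then $\rho^*$ is globally asymptotically stable in each of the following cases.
\begin{enumerate}
\item[(i)] The network is acyclic of depth at most $D$, and the load is less than $(1-\theta)^D$.
\item[(ii)] The topology is arbitrary, $f^*>0$, and the load is less than $1-\theta K$. Here $K=\max_j\big((I-R^T)^{-1}Xf^*\big)_j/f_j^*$, where $X$ is the diagonal indicator matrix of the cells whose head is a diverge.
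\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $(I-\Theta-R^T)^{-1}=\sum_{k\ge0}((I-\Theta)^{-1}R^T)^k(I-\Theta)^{-1}$ is a finite sum of nonnegative matrices. Each path contributes to $f^\Theta$ at most $(1-\theta)^{-D}$ times its contribution to $f^*$, so \eqref{eq:condition} holds.

In case (ii), put $G=(I-R^T)^{-1}$. Then $G\Theta f^*\le\theta Kf^*$ and $\theta K<1$. Hence $(I-\Theta-R^T)^{-1}=\sum_{k\ge0}(G\Theta)^kG$ converges, and $f^\Theta\le f^*/(1-\theta K)<C$.
\end{proof}

The ratio defining $K$ is the mean number of diverges that a vehicle in cell $j$ has met in free-flow, counting the head of $j$.

We next consider solutions that are not in free-flow. Following \cite{LCRS}, the dual graph $\H(\rho)$ of a monotone network has node set $\E$, and a link from $i$ to $j\neq i$ if $\partial\fin_j/\partial\rho_i>0$ or $\partial\fout_j/\partial\rho_i<0$. It is \emph{rooted} if an off-ramp can be reached from every cell.

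\begin{theorem}\label{thm:rooted}
Let $\fM$ and $\fA$ be time-invariant, and let $\lambda$ be $T$-periodic. Assume that the monotone network with policy $\fM$ has a $T$-periodic solution $\rho^\circ$. Assume also that, for some $t_0$, its inflows and outflows are continuously differentiable in $\rho$ near $\rho^\circ(t_0)$, the graph $\H(\rho^\circ(t_0))$ is rooted, and $d_i'(\rho_i^\circ(t_0))>0$ for $i\in\R^o$. Then there is $\theta_0>0$ such that, whenever $\max_v\theta_v\le\theta_0$, the network with policy \eqref{eq:partial} has a globally asymptotically stable $T$-periodic solution. If $\lambda$ is constant, this solution is an equilibrium.
\end{theorem}

The proof is in Appendix~\ref{app:rooted}. No capacity condition is imposed, and $\theta_0$ does not depend on the initial queues at the on-ramps.

\section{Sharpness of the capacity condition}
\label{sec:sharp}

The margin required in Corollary~\ref{cor:load} grows with the number of diverges. An analysis of steady states would suggest that this is unnecessary.

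\begin{proposition}\label{prop:static}
Consider the mixture policy on any network, with $\theta_v\le\theta$, constant inflow, and load less than $1-\theta$. If at some state $\dot\rho_i=0$ for $i\notin\R$ and $\dot\rho_i\ge0$ for $i\in\R$, then all nodes are in free-flow at that state. In particular, $\rho^*$ is the only equilibrium.
\end{proposition}

\begin{proof}
Suppose that $\I=\{j\notin\R:\kappa_j<1\}$ is nonempty. Let $h_i$ be the probability that the chain with substochastic matrix $R$, started at $i$, visits $\I$, so that $h=1$ on $\I$. The vector $p=(I-R)h$ is nonnegative, nonzero and supported on $\I$.

Put $M_i=1-\theta_i+\theta_i\kappa^{\mathrm F}_{\tau_i}$, with $M_i=1$ on off-ramps. Then $f_{ij}\le M_iR_{ij}d_i$, with equality for $j\notin\I$. Also $h_j\ge h_i$ for $j\in\I$. Using $\sum_ih_i\lambda_i=\sum_ip_if_i^*$, we get
\begin{align*}
0\le\sum_ih_i\dot\rho_i&=\sum_ih_i\lambda_i+\sum_{i,j}f_{ij}(h_j-h_i)-\sum_{i\in\R^o}h_id_i\\
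&\le\sum_{i\in\I}p_i(f_i^*-M_id_i)\,.
\end{align*}
For $i\in\I$ we have $M_id_i\ge\fout_i=\fin_i\ge(1-\theta)s_i$ and $M_i\ge1-\theta$. Thus
$$M_id_i\ge(1-\theta)\max\{d_i,s_i\}\ge(1-\theta)C_i>f_i^*\,,$$
a contradiction.
\end{proof}

Nevertheless, the flows $f^\Theta$ can be approached in transients. Suppose that a jammed side street blocks the junction at the head of cell $i$. To pass a flow $x$, the cell must build up a demand of about $x/(1-\theta_i)$. When the side street clears, the cell briefly discharges at this higher rate. If successive junctions clear on ever shorter time scales, the gains multiply. We show that the resulting burst can jam the side streets again, so that the process repeats forever.

Fix an acyclic graph together with $R$, $\lambda$ and parameters $\theta_v$. An \emph{$\eps_0$-extension} is an acyclic network obtained by adding cells and nodes as follows.
\begin{itemize}
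\item No added cell enters an original node other than $w$. Each added node has one outgoing cell and parameter zero.
\item The original inflows and parameters are kept. The added on-ramps have total inflow at most $\eps_0$.
\item The new turning preferences between original cells lie in $[(1-\eps_0)R_{ij},R_{ij}]$.
\end{itemize}
An original node with one outgoing cell may become a diverge, and we allow $\theta_v>0$ at such a node. Below, $f^*$ and $f^\Theta$ refer to the original data, with $\bar\lambda=\lambda$.

\begin{theorem}\label{thm:sharp}
Fix any acyclic graph, a turning matrix that is positive on consecutive cells, parameters $\theta_v\in[0,1)$, and a constant inflow with $f^*>0$. Let $a$ and $b$ be the only cells entering and leaving some node $v\neq w$, respectively, with $\theta_b=0$. Let
\begin{equation}\label{eq:violate}
\frac{f_b^*}{1-\theta_a}<c<f_b^\Theta\,.
\end{equation}
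For every $\eps_0\in(0,1)$ there is an $\eps_0$-extension, with demand and supply functions of the form \eqref{eq:standard}, such that:
\begin{enumerate}
\item[(i)] $C_b=c$, and in the free-flow equilibrium every other cell carries at most a fraction $\eps_0$ of its capacity;
\item[(ii)] under the mixture policy there is a solution along which the queue at an on-ramp grows linearly in time.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}.

\begin{remark}
For a bottleneck $b$ in the interior of a road, $\theta_a=\theta_b=0$ and \eqref{eq:violate} is the whole range $f_b^*<c<f_b^\Theta$. Suppose instead that $c>f_b^\Theta$ and $\eps_0<\prod_v(1-\theta_v)$. By the path expansion in the proof of Corollary~\ref{cor:load}, every $\eps_0$-extension satisfying (i) then obeys \eqref{eq:condition}, and is globally stable. In this sense $f_b^\Theta$ is exactly the capacity that the bottleneck needs.
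\end{remark}

\begin{corollary}\label{cor:threshold}
Let $\theta\in(0,1)$ and $D\ge1$, and consider the mixture policy with parameter $\theta$ and constant inflows. On every acyclic network of depth at most $D$ and load less than $(1-\theta)^D$, the free-flow equilibrium is globally asymptotically stable. For every $\ell\in((1-\theta)^D,1)$, some acyclic network of depth $D$ and load at most $\ell$ has a solution with a linearly growing queue.
\end{corollary}

\begin{proof}
The first claim is Corollary~\ref{cor:load}(i). For $D\ge2$, apply Theorem~\ref{thm:sharp} to a line of $D+1$ cells, with unit inflow and parameter $\theta$ at its $D$ inner nodes. Let $b$ be the off-ramp, so that $f_b^*=1$ and $f_b^\Theta=(1-\theta)^{-D}$. Take $\eps_0=\ell$ and
$$\max\{\ell^{-1},(1-\theta)^{-1}\}<c<(1-\theta)^{-D}.$$
The diverges of the extension are the $D$ inner nodes. The case $D=1$ is treated in Appendix~\ref{app:one}.
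\end{proof}

For $D\ge2$ these examples have load below $1-\theta$. By Proposition~\ref{prop:static}, they have no congested steady state.

\section{Conclusions}
\label{sec:conclusions}

The global stability theorem for monotone transportation networks extends to partially monotone ones once $I-R^T$ is replaced by $I-\Theta-R^T$. On acyclic networks the resulting condition is exact in the worst case over cell parameters and thin side streets. The guaranteed load is multiplied by $1-\theta$ at each diverge.

A particular network may still be stable when \eqref{eq:condition} fails. We have not proved a converse for networks with cycles, and we do not treat the case of equality. Our examples use very small turning fractions and widely separated time scales. The threshold under lower bounds on turning fractions and cell lengths remains to be determined.

\appendix

\section{Technical results}
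\label{app}

\subsection{Proof of Theorem~\ref{thm:rooted}}
\label{app:rooted}

Write the monotone dynamics as $\dot\rho=g(\rho)+\lambda(t)$. We use the $\ell_1$ contraction principle \cite[Theorem 1 and Appendix B]{LCRS}, which states that
\begin{equation}\label{eq:l1}
\sum_i\mathrm{sgn}(x_i-y_i)\,(g_i(x)-g_i(y))\le0\,,\qquad x,y\in\S\,.
\end{equation}
The policy \eqref{eq:partial} adds a term $E(\rho)$ to $g$. By \eqref{eq:admissible}, $\|E\|\le\theta_0L$ on all of $\S$, where $L=4\sum_{j\notin\R}s_j(0)$. By \eqref{eq:l1}, a perturbed and an unperturbed solution move apart at rate at most $\theta_0L$. Shift time so that $t_0=0$, and let $P$ and $P_\Theta$ be the unperturbed and perturbed period maps. Then
\begin{equation}\label{eq:close}
\|P_\Theta\rho-P\rho\|\le\theta_0LT\,,\qquad\rho\in\S\,.
\end{equation}

Let $\B_r$ be the closed ball of radius $r$ about $\rho^\circ(0)$ in $\S$. Choose $r,\alpha,\Lambda>0$ such that on $\B_{3r}$ the Jacobian $J$ of $g$ is continuous and satisfies the following: $J_{ii}\ge-\Lambda$; $J_{ji}\ge\alpha$ for each link $(i,j)$ of $\H(\rho^\circ(0))$; and the columns of the off-ramps sum to at most $-\alpha$. The off-diagonal entries of $J$ are nonnegative, and all its column sums are nonpositive. Enlarge $\Lambda$ so that $E$ is $\theta_0\Lambda$-Lipschitz on the $2r$-neighborhood of the orbit of $\rho^\circ$. Choose $h\in(0,T]$ with $\rho^\circ([0,h])\subseteq\B_r$, and assume $\theta_0LT\le r$.

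Perturbed solutions starting in $\B_r$ stay within $2r$ of $\rho^\circ$ up to time $T$, and in $\B_{3r}$ up to time $h$. By \eqref{eq:l1}, the difference $x$ of two of them satisfies $\frac{\de}{\de t}\|x\|\le\theta_0\Lambda\|x\|$ on $[0,T]$. On $[0,h]$ it solves $\dot x=\bar J(t)x+\xi(t)$, where $\bar J$ is the average of $J$ over the segment between the two solutions and $\|\xi\|\le\theta_0\Lambda\|x\|$.

The transition matrix $\Phi$ of $\bar J$ is nonnegative and has norm at most one. If the dual graph has a path of length $k\ge0$ from $i$ to an off-ramp $j$, then $\Phi_{ji}(t,0)\ge e^{-\Lambda t}(\alpha t)^k/k!$. Column $i$ of $\Phi(h,0)$ therefore sums to at most $1-e^{-\Lambda h}(\alpha h)^{k+1}/(k+1)!$. Hence $\|\Phi(h,0)\|\le q$ for a constant $q<1$, and variation of constants yields
$$\|x(T)\|\le(q+\theta_0\Lambda h)e^{\theta_0\Lambda T}\|x(0)\|\,.$$
For small $\theta_0$, both $P$ and $P_\Theta$ thus have Lipschitz constant at most $q'=(1+q)/2$ on $\B_r$.

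For $\rho\notin\B_r$ we argue as in the proof of \cite[Lemma 2]{LCRS}. Let $\rho'$ be the point at distance $r$ from $\rho^\circ(0)$ on the segment towards $\rho$. Since $P$ is nonexpansive,
$$\|P\rho-\rho^\circ(0)\|\le\|\rho-\rho'\|+q'r=\|\rho-\rho^\circ(0)\|-(1-q')r\,.$$
Assume $\theta_0LT\le(1-q')r/2$. By \eqref{eq:close}, every orbit of $P_\Theta$ enters $\B_r$, and $P_\Theta$ maps $\B_r$ into a smaller concentric ball. The fixed point of this contraction is therefore globally asymptotically stable, and so is the periodic solution through it. If $\lambda$ is constant, all time shifts of this solution are $T$-periodic solutions. They coincide by uniqueness, so the solution is constant. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

Write $\beta_i=1-\theta_i$. Since $f_b^*=f_a^*$ and $f_b^\Theta=f_a^\Theta$, by \eqref{eq:violate} there is $\gamma>0$ with
\begin{equation}\label{eq:gamma}
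f_a^*+2\gamma\le\beta_ac\le\beta_af_a^\Theta-3\gamma\,.
\end{equation}
Let $v_1,\dots,v_n=\tau_a$ be the nodes other than $w$ from which $\tau_a$ can be reached, in topological order. Put $\U_m=\E_{v_m}^-$. Then $\U_n=\{a\}$, and every cell of $\U_m$ is an on-ramp or is fed only by cells of $\U_1\cup\dots\cup\U_{m-1}$. Set
\begin{gather*}
A=\eps_0^{-1}\max\Big\{1,c,\sum_if_i^\Theta\Big\}\,,\qquad S=(n+2)A+2\,,\\
W=\max\{n+3+\gamma^{-1},16S\}\,,\qquad Z_0=1+SW\,.
\end{gather*}
We shall choose a small $\delta>0$, and put $T_m=\delta^{2m-1}$ for $m<n$. We then choose $T_n\le\delta$, and finally an integer $N\ge4/T_n$ and $0<\eps\le\min\{\gamma T_n,\eps_0/2\}$. All $o(\cdot)$ terms refer to $\delta\to0$, and are uniform in time and in $T_n$, $N$ and $\eps$.

\paragraph{The network.}
On added cells, densities, demands, supplies and flows are expressed in units of $\eps$. We add a merge node $v_*$ and the following cells.
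\begin{itemize}
\item For $1\le m\le n$, a side cell $j_m$ from $v_m$ to $v_*$. Its density is $x_m\in[0,2\delta^{2m}]$ and its supply is $\hat s_m(x)=A\min\{1,2-\delta^{-2m}x\}$.
\item An on-ramp with inflow $1$ and demand $x$, followed by a side cell $j_0$ ending at $v_*$. The latter has density $x_0\in[0,2\delta^2]$ and supply $\hat s_1$.
\item A line of $N$ delay cells starting at $v_n$, each with demand $Nx/2$, followed by a cell $q$ ending at $v_*$, with density $x_q$.
\item An off-ramp $o$ leaving $v_*$, with demand $x$ and supply $\min\{S,2S-x\}$.
\end{itemize}
All cells entering $v_*$ have demand $S\delta^{-2n}x$.

For $i\in\U_m$ put $u_i=\rho_i/T_m$. Cell $i$ directs the demand $R_{ij}u_i$ to each original cell $j$, and the demand $\eps u_i$ to $j_m$. Cell $a$ also directs $\eps u_a$ to the first delay cell. Thus $d_i=(1+\eps)u_i$ for $m<n$ and $d_a=(1+2\eps)u_a$, which also determines the turning preferences. All remaining original cells have $d_i(x)=x$. Cell $b$ has supply $\min\{c,2c-x\}$. This is an $\eps_0$-extension.

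We call \emph{wide} the cell $q$, the delay cells, and the original cells other than $b$ and the on-ramps. For now their supplies are infinite. Finite supplies are restored at the end.

We start from $u_i=f_i^\Theta$ for $i\in\U_m$, $m<n$, and $x_q=Z_0$, with all other cells empty. Cells $b$ and $o$ always discharge their demand. Their densities thus stay at most $c$ and $S$, and their supplies remain equal to $c$ and $S$.

\paragraph{The equations.}
Let $z_m\le A$ be the inflow to $j_m$, and let $y_i=(\beta_i+\theta_i\kappa^{\mathrm F}_{v_m})u_i$ for $i\in\U_m$. By \eqref{eq:mixture},
\begin{equation}\label{eq:basic}
\kappa^{\mathrm F}_{v_m}u_i\le z_m\,,\qquad \beta_iu_i\le y_i\le u_i\,,\qquad \fin_i=\lambda_i+\sum_kR_{ki}y_k\,.
\end{equation}
For $m<n$ and $i\in\U_m$,
\begin{equation}\label{eq:out}
z_m=\min\Big\{\sum_{k\in\U_m}u_k,\ \hat s_m(x_m)\Big\}\,,\qquad
\fout_i=y_i+\eps\kappa^{\mathrm F}_{v_m}u_i\le\beta_iu_i+2z_m\,.
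\end{equation}
The inflow to the delay line is $y_a$, and
\begin{equation}\label{eq:outa}
\fout_a=\beta_a\min\{u_a,c\}+\theta_a\kappa^{\mathrm F}_{v_n}u_a+\eps z_n+\eps y_a\,.
\end{equation}
Let $r$ be the inflow to $q$, and let $Z=x_q+x_0+\dots+x_n$. Then
\begin{equation}\label{eq:Z}
\dot Z=r+\sum_{m=0}^nz_m-S\min\{1,\delta^{-2n}Z\}\,,
\end{equation}
and the outflow from $j_m$ is at most $Sx_m/Z$. In particular $\dot Z\ge-S$ always, and
\begin{equation}\label{eq:descent}
\dot Z\le-1\quad\text{whenever }r\le A+1\text{ and }Z\ge\delta^{2n}.
\end{equation}

\paragraph{A priori bounds.}
Define $\underline u$ on the original cells by $2\underline u_i=\lambda_i+\sum_kR_{ki}\beta_k\underline u_k$. Then $0<\underline u\le f^\Theta$. For $m<n$ we have $\beta_iu_i\le\fout_i\le2u_i$ on $\U_m$, and $\beta_if_i^\Theta=\lambda_i+\sum_kR_{ki}f_k^\Theta$. Induction on $m$ therefore gives
\begin{equation}\label{eq:bounds}
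\underline u_i\le u_i(t)\le f_i^\Theta\,,\qquad i\in\U_m,\ m<n,\ t\ge0\,.
\end{equation}

Let $h_i$ be the probability that the chain with the original matrix $R$, started at $i$, visits $a$. It vanishes outside $\U_1\cup\dots\cup\U_n$. Put $M=\sum_ih_i\rho_i$. Since $h_i=\sum_jR_{ij}h_j$ for $i\ne a$, and $\sum_ih_i\lambda_i=f_a^*$, we have $\dot M\le f_a^*-\fout_a$. This is negative when $u_a\ge c$. When $u_a\le c$, we have $M\le2A\delta\le1$ for small $\delta$. Hence
\begin{equation}\label{eq:bounda}
\rho_a(t)\le1\,,\qquad y_a(t)\le1/T_n\,,\qquad t\ge0\,.
\end{equation}

Extend $y_a$ by zero to negative times. The delay line is linear, so $r$ is the convolution of $y_a$ with the gamma density of mean $2$ and variance $4/N$. By Chebyshev's inequality, this density has mass at most $4/N\le T_n\le1/2$ outside $[1,3]$. Consequently,
\begin{equation}\label{eq:delay}
r(t)\le\frac1{T_n}\,,\qquad r(t)\le1+\sup_{[t-3,t-1]}y_a\,,\qquad \int_t^{t+4}r\ge\frac12\int_t^{t+1}y_a\,.
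\end{equation}

The first lemma says that a long queue at $v_*$ suppresses bursts.

\begin{lemma}\label{lem:quiet}
Let $\delta$ be small. If $t\geq W$ and $Z\ge1$ on $[t-W,t]$, then $r\le A+1$ on $[t,t+1]$.
\end{lemma}

\begin{proof}
Put $t'=t-W$, and consider times in $[t',t]$. For $1\le m<n$, the outflow from $j_m$ is at most $2S\delta^{2m}$. Assume $4S\delta^2\le\min_i\underline u_i$. By \eqref{eq:out} and \eqref{eq:bounds}, $\dot x_m\ge2S\delta^{2m}$ whenever $\hat s_m(x_m)\ge4S\delta^{2m}$. As $x_m\le2\delta^{2m}$ and $S>1$, it follows that $z_m\le\hat s_m(x_m)\le4S\delta^{2m}$ from time $t'+1$ on. From then on, $y_i\le\beta_iu_i+o(1)$ for $i\in\U_m$, $m<n$.

We claim that $\fin_i\le f_i^*+o(1)$ for $i\in\U_m$ from time $t'+m$ on. For $m=1$ these cells are on-ramps, and the claim is clear. Suppose that it holds up to some $m<n$. For $i\in\U_m$ we have $T_m\dot u_i\le\fin_i-\beta_iu_i$ with $T_m\le\delta$. So from time $t'+m+1$ on,
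$$\beta_iu_i\le f_i^*+o(1)+f_i^\Theta e^{-\beta_i/\delta},$$
and hence $y_i\le f_i^*+o(1)$. The claim for $m+1$ now follows from \eqref{eq:basic}.

In particular $\fin_a\le f_a^*+\gamma$ from time $t'+n$ on. By \eqref{eq:gamma} and \eqref{eq:outa}, we then have $\dot\rho_a\le-\gamma$ whenever $u_a\ge c$. By \eqref{eq:bounda}, $y_a\le u_a\le c\le A$ from time $t'+n+\gamma^{-1}\le t-3$ on. The second inequality in \eqref{eq:delay} completes the proof.
\end{proof}

The second lemma says that the queue is rebuilt each time it drains.

\begin{lemma}\label{lem:pump}
Let $\delta$ be small, and let $T_n$ be small depending on $\delta$. If $t_0\geq W$, $Z\ge1$ on $[t_0-W,t_0]$ and $Z(t_0)=1$, then $Z(t_0+4)\ge Z_0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:quiet} and \eqref{eq:descent}, $-S\le\dot Z\le-1$ from $t_0$ until $Z$ reaches $\delta^{2n}$, which happens before $t_0+1$. Let $t_m$ be the time in this descent at which $Z=\delta^{2m}$. For $1\le m\le n$ and $\delta^2\le1/2$,
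$$H_m:=t_m-t_{m-1}\ge\frac{\delta^{2m-2}}{2S}\,,\qquad t_n-t_m\le\delta^{2m}.$$
On $[t_{m-1},t_m]$, the total inflow to $j_m$ is at most its jam density plus its total outflow. Since $\int_{t_{m-1}}^{t_m}\de t/Z\le2\log(1/\delta)$ and $z_m\le A$, we obtain
\begin{equation}\label{eq:leak}
\int_{t_{m-1}}^{t_n}z_m\le\delta^{2m}\big(2+4S\log(1/\delta)+A\big)=o(\delta^{2m-1})\,.
\end{equation}
For $m<n$, on $[t_m,t_n]$ we have $x_m\le Z\le\delta^{2m}$. There $\hat s_m=A\ge\sum_{i\in\U_m}u_i$, so $v_m$ is in free-flow and $y_i=u_i$ for $i\in\U_m$.

We claim that
\begin{equation}\label{eq:peak}
\fin_i\ge\beta_if_i^\Theta-o(1)\quad\text{on }[t_{m-1},t_n]\,,\qquad i\in\U_m\,.
\end{equation}
For $m=1$ we have $\fin_i=\lambda_i=\beta_if_i^\Theta$. Suppose that \eqref{eq:peak} holds up to some $m<n$, and let $i\in\U_m$. By \eqref{eq:out}, $T_m\dot u_i\ge\beta_i(f_i^\Theta-u_i)-o(1)-2z_m$ on $[t_{m-1},t_n]$. For $t\in[t_m,t_n]$, integration gives
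$$
y_i(t)=u_i(t)\ge\big(f_i^\Theta-o(1)\big)\big(1-e^{-\beta_iH_m/T_m}\big)-\frac2{T_m}\int_{t_{m-1}}^{t_n}z_m\ge f_i^\Theta-o(1)\,.
$$
Here we used \eqref{eq:leak} and $H_m/T_m\ge1/(2S\delta)$. The same bound holds on $[t_m,t_n]$ for the cells of $\U_1,\dots,\U_{m-1}$. So \eqref{eq:basic} gives \eqref{eq:peak} for $m+1$.

Now fix $\delta$ so small that all earlier requirements hold, that $2S\delta^2\le1/4$, and that
$$\fin_a\ge\beta_af_a^\Theta-\gamma\ \text{ on }[t_{n-1},t_n]\,,\qquad 2\int_{t_{n-1}}^{t_n}z_n\le\frac{\gamma H_n}4\,.$$
This choice does not depend on $T_n$, $N$ or $\eps$. By \eqref{eq:outa}, \eqref{eq:bounda} and $\eps\le\gamma T_n$, we have $\fout_a\le\beta_ac+2z_n+\gamma$. Hence \eqref{eq:gamma} gives $\dot\rho_a\ge\gamma-2z_n$ on $[t_{n-1},t_n]$. It follows that $\rho_a\ge\gamma H_n/4$ on the second half of this interval. Since $y_a\ge\beta_a\rho_a/T_n$,
$$
\int_{t_0}^{t_0+1}y_a\ge\frac{\beta_a\gamma H_n^2}{8T_n}\ge\frac{\mu}{T_n}\,,\qquad\mu:=\frac{\beta_a\gamma\,\delta^{4n-4}}{32S^2}\,.
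$$
By \eqref{eq:Z} and \eqref{eq:delay}, $Z(t_0+4)\ge\mu/(2T_n)-4S$. This is at least $Z_0$ when $T_n$ is small.
\end{proof}

\paragraph{Iteration.}
Suppose that $Z(t')\ge Z_0$, as is the case at $t'=0$. Since $\dot Z\ge-S$, we have $Z>1$ on $[t',t'+W)$. From time $t'+W$ on, Lemma~\ref{lem:quiet} and \eqref{eq:descent} give $\dot Z\le-1$ for as long as $Z\ge1$. So $Z$ first returns to $1$ at a finite time $t_0\ge t'+W$. By Lemma~\ref{lem:pump}, the argument restarts with $t'=t_0+4$, and it continues indefinitely. Since $\dot Z\le S+1/T_n$, it also shows that $Z\le Z_0+(W+4)(S+1/T_n)$ at all times.

The times at which $Z<1$ lie in the windows $[t_0,t_0+4]$, and at most $t/W$ of these windows start in $[0,t]$. The outflow from $j_0$ is at most $S$, and at most $2S\delta^2$ when $Z\ge1$. Its total outflow over $[0,t]$ is therefore at most
$$2S\delta^2t+4St/W\le t/2\,.$$
The added on-ramp receives $t$ during this time, and $j_0$ stores at most $2\delta^2$. In the original units, the queue at this on-ramp is thus at least $\eps(t/2-2\delta^2)$.

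\paragraph{Finite supplies and loads.}
We have bounded the densities of $q$ and of the cells in $\U_1\cup\dots\cup\U_n$. The other original cells and the delay cells discharge their linear demand. Their densities are bounded by induction in topological order. Hence, along this solution, each wide cell has bounded density and receives bounded demand. Give the wide cells the supply $B-x$, with $B$ so large that it always exceeds that demand. The solution is then unchanged, which proves (ii).

The capacities of the wide cells tend to infinity with $B$, and those of the on-ramps are infinite. In units of $\eps$, each side cell has capacity $A$ and equilibrium flow at most $\eps_0A$. Cell $o$ has capacity $S$ and equilibrium flow at most $(n+2)\eps_0A\le\eps_0S$. Finally, $C_b=c$. This proves (i). \qed

\subsection{The case \texorpdfstring{$D=1$}{D=1} of Corollary~\ref{cor:threshold}}
\label{app:one}

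Let $\beta=1-\theta$ and $1/\ell<c<1/\beta$. We use a reduced version of the network of Appendix~\ref{app:sharp}. The original cells are an on-ramp $a$ with unit inflow and an off-ramp $b$. Take $n=1$, $T_1=1$, $A=c$ and $S=2c$. Omit $j_0$, its on-ramp and the delay line. Let $q$ start at $v_1$, with supply $A'\min\{1,2-x\}$, where $A'=2S/\beta$. For small $\delta$, the load is at most $1/c<\ell$.

Put $\zeta=2A'\delta^2$, and take $\delta$ so small that $\zeta<A$. Start with $b$ and $o$ empty, in the set
$$u_a\ge A'\,,\qquad x_q\ge1\,,\qquad\hat s_1(x_1)\le\zeta\,.$$
On this set $Z\ge1$, so the outflows from $q$ and $j_1$ are at most $S$ and $2S\delta^2$. When $x_q=1$, the inflow to $q$ is at least $\beta A'=2S$. When $\hat s_1(x_1)=\zeta$, the inflow to $j_1$ is at least $\beta\zeta=4S\delta^2$. Moreover $\kappa^{\mathrm F}_{v_1}u_a\le\zeta$, so that
$$\fout_a\le\beta c+\zeta+\eps(A+A')<1$$
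for small $\delta$ and $\eps$. The solution therefore stays in the set, and $\rho_a$ grows linearly. \qed

\end{document}
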